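\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Self-tuned criticality and aging in strongly structured random balanced networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random neural networks with balanced rows and a strong excitatory-inhibitory structure synchronize in simulations. We analyze this regime rigorously for the $\tanh$ response. The initial state must satisfy an explicit non-vanishing condition, which Gaussian states of small variance do with probability close to one. For independent row-centered weights with finite moments and any supercritical disorder, let the size $n$ and then the structure strength $\mu$ tend to infinity. We show that at times $t$ between $\log^6\mu$ and $\mu^{1/6}$ the network is synchronized, sits at the edge of instability, and ages: its mean activity has switched sign about $\sqrt{2t}/\pi$ times and obeys a universal limit law. For fixed $n$ and large $\mu$, under generic spectral conditions, we prove convergence to a synchronized equilibrium or cycle at any distance above the transition. For Gaussian weights and $\mu$ large enough in terms of $n$, one trajectory does both. It ages at least until time $\sqrt n/\log^3 n$, and it ends on a cycle whose period has order $(n\log n)^{1/4}$.
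\end{abstract}

\maketitle

\section{Introduction}

A disordered network acquires long time scales when it is close to an instability. Usually a parameter has to be adjusted to put it there. Balanced neuronal networks offer another possibility. Their large excitatory and inhibitory inputs cancel on average, so small differences between neurons are amplified into a common signal. This signal shifts every neuron along its response curve, and thereby changes the rate at which the differences grow.

In this article we determine what this feedback does when it is strong. We consider the rate model
\begin{equation}\label{eq:net}
\dot x_i=-x_i+\sum_{j=1}^n(\mu m_j+\sigma\xi_{ij})S(x_j),\qquad S=\tanh,
\end{equation}
under the balance conditions $\m^t\one=0$ and $\xi\one=0$, where $\one=(1,\dots,1)^t$. The parameter $\mu$ measures the structure and $\sigma$ the disorder. For $\mu=0$ and independent weights this is the model of~\cite{scs}, whose mean-field theory predicts chaos for $\sigma>1$. Under balance, $\mu$ leaves the spectrum of the connectivity unchanged~\cite{ra,tao}.

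Garc\'ia del Molino, Pakdaman, Touboul and Wainrib~\cite{gptw} found that a large $\mu$ nevertheless synchronizes the neurons. By dropping nonlinear terms and keeping only the rightmost eigenvalue of $\xi$, they predicted a stationary or periodic state near the transition. They also observed that the phenomenon seems universal, and that the limit laws governing it were unknown. Landau and Sompolinsky~\cite{ls} argued that the network tunes itself to marginal stability for every $\sigma>1$, and obtained the formulas for the equilibrium and the period that appear in Theorem~\ref{th:finite} below. Hayakawa and Fukai~\cite{hf} derived a mean-field theory with a random mean activity, and suggested that the regular states are finite-size effects. These analyses are heuristic or numerical. Rigorous limit theorems for random networks, such as~\cite{bag,touboul}, concern bounded time intervals and do not include this structure.

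We prove synchronization and self-tuned criticality for the full nonlinear network, for large $\mu$ and for the initial states that we call untrapped. The synchronized state of a very large network turns out to be neither stationary nor periodic on the time range we control, which extends to $\mu^{1/6}$. It \emph{ages}: the mean activity jumps between two critical values, and at time $t$ the interval between jumps has order $\sqrt t$. To our knowledge this had not been predicted. The regular states of~\cite{gptw} are recovered when $n$ is fixed and $\mu$ is large.

The proofs rest on two steps. An exact change of variables turns the feedback loop into one scalar equation. The nonlinear terms are then bounded for all admissible histories of the mean at once, which removes the difficulty that the mean depends on the weights. The Bessel kernel that appears along the way is known from linear and spherical dynamics with asymmetric couplings~\cite{cm,sm}.

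\section{MAIN RESULTS}

Let $P$ be the orthogonal projection on $\one^\perp$ and let $\|\cdot\|_n=|\cdot|/\sqrt n$. We follow the mean activity $\bar x=\frac1n\sum_i x_i$ and the standard deviation $d=\|P\x\|_n$. Scalar functions act on vectors coordinatewise. For $\sigma>1$ the \emph{critical activity} $z_*>0$ is defined by $\sigma S'(z_*)=1$, that is, $\cosh^2z_*=\sigma$.

The addition formula for $\tanh$ reads
\begin{equation}\label{eq:add}
S(z+ru)=S(z)+rS'(z)\,\psi(\tanh z,r,u),\qquad
\psi(Z,r,u)=\frac{\tanh(ru)}{r\,(1+Z\tanh(ru))},
\end{equation}
and we set $\psi(Z,0,u)=u$. We call $\x(0)$ \emph{untrapped} if
\[
h(Z,r)=\m^t\psi(Z,r,\x(0))\quad\text{has no zero in}\quad Q=[-1,1]\times[0,2].
\]
This means that the structured input does not vanish when the initial profile is shifted and rescaled. The condition does not involve $\mu$, $\sigma$ or $\xi$.

For random networks we make the following assumption.

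\medskip\noindent\textbf{(A)} $\xi=GP$, $\m=P\zeta/\sqrt n$ and $\x(0)=\eps\gamma$, where $\eps>0$ is fixed and $G,\zeta,\gamma$ are independent. Each of the families $(\sqrt n\,G_{ij})$, $(\zeta_j)$, $(\gamma_i)$ is i.i.d.\ with a fixed law of mean $0$ and variance $1$. The first law has finite moments of all orders, the second is sub-Gaussian, and the third is Gaussian.

\medskip\noindent The choice $\zeta_j=\pm1$ gives an excitatory and an inhibitory population. Diluted weights with a fixed connection probability are allowed.

Let $E_n$ be the event that $\x(0)$ is untrapped. Let $X$ be the stationary centered Gaussian process with $\E X(s)X(0)=e^{-s^2/2}$. For $0<b<z_*$, let $N_b(t)$ be the number of switches up to time $t$, that is, of passages of $\bar x$ from $[b,\infty)$ to $(-\infty,-b]$ or back.

\begin{theorem}\label{th:main}
Assume (A) and $\sigma>1$. Then $\mathbb P(E_n)\to\kappa(\eps)>0$, and $\kappa(\eps)\to1$ as $\eps\to0$. There is a function $n_0(\mu)$ such that the following hold conditionally on $E_n$, as $\mu\to\infty$ with $n\ge n_0(\mu)$, for any deterministic $t_\mu\in[\log^6\mu,\mu^{1/6}]$.

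(i) With probability tending to one, $d(t)\le6\eps e^{-t}+\mu^{-3/4}$ for all $t\le\mu^{1/6}$.

(ii) In the sense of finite-dimensional distributions in $s\in\R$,
\[
(\bar x,\ \mu d)\big(t_\mu+s\sqrt{2t_\mu}\big)\ \Longrightarrow\ \Big(z_*\sgn X(s),\ \frac{\sigma z_*}{|X(s)|}\Big).
\]

(iii) For every $b\in(0,z_*)$, $N_b(t_\mu)/\sqrt{2t_\mu}\to1/\pi$ in probability.
\end{theorem}

By (ii), the effective gain $\sigma S'(\bar x(t_\mu))$ tends to its critical value $1$, whatever $\sigma>1$ is. The correlation between the signs of $\bar x$ at times $t_\mu$ and $t_\mu+s\sqrt{2t_\mu}$ tends to $\frac2\pi\arcsin e^{-s^2/2}$. Neither this function nor the constant in (iii) depends on any parameter of the network.

The second result is deterministic and concerns infinite times.

\begin{theorem}\label{th:finite}
Fix $n$, $\sigma>0$, and balanced $\m$ and $\xi$. Suppose that $\xi$ has a simple eigenvalue $\lambda=\alpha+i\beta$, with $\beta\ge0$ and $\sigma\alpha>1$, whose eigenvector $\ev$ satisfies $\m^t\ev\ne0$. Suppose that all eigenvalues other than $\lambda,\bar\lambda$ have real part less than $\alpha$. For all large $\mu$, the network has

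(i) two stable equilibria, with $\bar x\to\pm\operatorname{arccosh}\sqrt{\sigma\alpha}$ as $\mu\to\infty$, if $\beta=0$;

(ii) a stable periodic orbit, with period tending to $2\pi\alpha/\beta$, if $\beta>0$.

On these attractors $d=O(1/\mu)$. Each untrapped initial state with nonzero spectral projection on $\ev$ converges to one of them once $\mu$ exceeds a threshold, which may depend on the state.
\end{theorem}

For Gaussian weights the two behaviors occur along the same trajectory.

\begin{theorem}\label{th:gauss}
Assume (A) with Gaussian $G$, and $\sigma>1$. There is a function $\mu_0(n)$ such that the following hold conditionally on $E_n$, as $n\to\infty$ with $\mu\ge\mu_0(n)$.

(i) For any deterministic $t_n\in[\log^6n,\sqrt n/\log^3n]$, the finite-dimensional distributions of $\bar x(\log\mu+t_n+s\sqrt{2t_n})$ converge to those of $z_*\sgn X(s)$.

(ii) With probability tending to one, the trajectory converges as $t\to\infty$ to the periodic orbit of Theorem~\ref{th:finite}. Its period divided by $(2n\log n)^{1/4}$ converges in law to $2\pi/|\mathcal N|$, where $\mathcal N$ is standard normal.
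\end{theorem}

\section{REDUCED MODEL}

Write $\x=z\one+\y$, where
\begin{equation}\label{eq:split}
\dot z=-z+\mu\,\m^tS(z+\y),\qquad \dot\y=-\y+\sigma\xi S(z+\y),\qquad z(0)=0,\quad\y(0)=\x(0).
\end{equation}
We use the accumulated gain as a clock, and rescale $\y$ accordingly:
\[
\tau(t)=\sigma\int_0^tS'(z),\qquad r=e^{\tau-t},\qquad U=\frac{\y}{r},\qquad Z=\tanh z,\qquad p=\frac{\mu r}{\sigma}.
\]
From now on $r,U,Z,p$ are regarded as functions of the clock, and their derivatives in it carry a prime. Balance removes the term $S(z)$ of~\eqref{eq:add} from both equations. The second equation becomes
\begin{equation}\label{eq:U}
U'=-U+\xi\psi(Z,r,U),\qquad U(0)=\x(0).
\end{equation}
With $\varphi=\m^t\psi(Z,r,U)$, the first becomes $\frac{d}{dt}(e^tz)=\frac\mu\sigma e^\tau\varphi\,\dot\tau$. It integrates to
\begin{equation}\label{eq:v}
z=p\,v(\tau),\qquad v(\tau)=\int_0^\tau e^{s-\tau}\varphi(s)\,ds.
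\end{equation}
Since $dt/d\tau=\sigma^{-1}\cosh^2z$, we obtain
\begin{equation}\label{eq:p}
\frac{p'}p=1-\frac{\cosh^2(pv)}\sigma,\qquad t=\tau+\log\mu-\log(\sigma p).
\end{equation}
No approximation has been made. The sign of $z$ is that of the signal $v$, and the feedback affects $v$ only through $\psi(Z,r,U)-U$, which has order $r$. The next lemma shows that the amplitude $p$ compensates for any slowly varying signal.

\begin{lemma}\label{lem:p}
Let $\sigma>1$, let $v$ be continuous, and let $p>0$ solve the differential equation in~\eqref{eq:p}.

(a) We have $p'\le p$ and $p(\tau)^{-2}\ge\frac2\sigma\int_0^\tau e^{-2(\tau-s)}v(s)^2ds$.

(b) If $|v|\le K$ on $[0,\tau]$, then $p(\tau)\ge\min(p(0),z_*/K)$.

(c) For each $\delta>0$ there are $\delta_1>0$ and $K_0$ with the following property. Let $K\ge K_0$, $\Lambda=\log^2K$, $a\ge\Lambda$ and $p(0)\ge1$. Suppose that $|v|\le K$ on $[0,a+\Lambda]$, and that $|v/\bar v-1|\le\delta_1$ on $[a-\Lambda,a+\Lambda]$ for a constant $\bar v$ with $1/K\le|\bar v|\le K$. Then $|\log(p|\bar v|/z_*)|\le\delta$ on $[a-\Lambda/2,a+\Lambda]$.
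\end{lemma}

\begin{proof}
From $\cosh^2z\ge z^2$ we get $(p^{-2})'\ge-2p^{-2}+2v^2/\sigma$, which gives (a). Part (b) holds because $p'\ge0$ whenever $p|v|\le z_*$.

For (c), put $u=\log(p|\bar v|/z_*)$ and choose $\delta_1$ so that $|\log(v/\bar v)|\le\delta/2$. By (a) and (b), $|u(a-\Lambda+1)|\le2\log K+C$. There is $c=c(\delta,\sigma)>0$ such that $u'\le-c$ where $u\ge\delta$, and $u'\ge c$ where $u\le-\delta$. So $u$ enters $[-\delta,\delta]$ within a time $O(\log K)$ and stays there.
\end{proof}

In a large random network the numbers $\m^t\xi^k\gamma$ behave like independent standard normal variables $g_k$, as in~\cite{tao}. Setting $\pi_k(s)=e^{-s}s^k/k!$, we therefore introduce the reference signal
\[
\varphi_0(s)=\eps\sum_{k\ge0}\pi_k(s)g_k,\qquad
v_0(\tau)=\int_0^\tau e^{s-\tau}\varphi_0(s)\,ds=\eps\sum_{k\ge0}\pi_{k+1}(\tau)g_k .
\]
Let $\nu(s)^2=\Var v_0(s)$, and let $\mathcal Z(a)$ be the number of zeros of $v_0$ in $[0,a]$. For $\delta>0$, let $D_\delta(a)$ be the number of sign changes of $v_0$ along the grid points $s_j=(j\delta)^2/2\le a$, $j\ge1$.

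\begin{lemma}\label{lem:gauss}
As $a\to\infty$:

(a) $\nu(a)^2\sim\eps^2\sum_k\pi_k(a)^2\sim\eps^2(4\pi a)^{-1/2}$, and the finite-dimensional distributions of $v_0(a+s\sqrt{2a})/\nu(a)$ converge to those of $X$;

(b) if $\Lambda=o(\sqrt a)$, then $\sup_{|s-a|\le\Lambda}|v_0(s)/v_0(a)-1|\to0$ in probability;

(c) $\mathcal Z(a)/\sqrt{2a}\to1/\pi$ and $D_\delta(a)/\sqrt{2a}\to c_\delta$ in probability, where $c_\delta\to1/\pi$ as $\delta\to0$.
\end{lemma}

\begin{proof}
In terms of modified Bessel functions,
\[
\E v_0(s)v_0(u)=\eps^2e^{-s-u}\big(I_0(2\sqrt{su})-1\big),\qquad
\Var v_0'(s)=\eps^2e^{-2s}\big(2I_0(2s)-2I_1(2s)-1\big).
\]
Recall that $I_0(x)\sim e^x/\sqrt{2\pi x}$ and $I_0(x)-I_1(x)\sim I_0(x)/(2x)$. Hence the correlation of $v_0(s)$ and $v_0(u)$ is $(1+o(1))e^{-(\sqrt s-\sqrt u)^2}$ as $s,u\to\infty$, and $\Var v_0'(s)\sim\nu(s)^2/(2s)$. This gives (a). Part (b) follows from $\E\int_{a-\Lambda}^{a+\Lambda}|v_0'|=o(\nu(a))$.

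The probability of a sign change between $s_j$ and $s_{j+1}$ tends to $\pi^{-1}\arccos e^{-\delta^2/2}$. The covariance of two such events tends to zero when both indices and their difference are large. So $D_\delta(a)/\sqrt{2a}$ converges in $L^2$ to $c_\delta=(\pi\delta)^{-1}\arccos e^{-\delta^2/2}$.

The number of zeros in $[s_1,a]$ is at least $D_\delta(a)$. By the Kac--Rice formula~\cite{aw}, its mean is at most $\pi^{-1}\int_{s_1}^a(\Var v_0')^{1/2}/\nu\sim\sqrt{2a}/\pi$. The excess over $D_\delta(a)$ is thus nonnegative, with mean at most $(1/\pi-c_\delta+o(1))\sqrt{2a}$. The entire function $v_0$ has finitely many zeros in $[0,s_1]$. Letting $\delta\to0$ proves (c).
\end{proof}

\section{LARGE NETWORKS}

We now prove Theorem~\ref{th:main}. Put $T=\mu^{1/6}$. We first let $n\to\infty$ on the time interval $[0,3T]$, and then estimate the limit as $\mu\to\infty$.

\subsection{Passing to the limit}

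Take an auxiliary probability space generated by a sequence of independent standard normal variables, the first of which is $e_0$. Let $\mathcal G\subset L^2$ be their closed span and $\|\cdot\|$ the $L^2$ norm. By separability there is a linear map $V:L^2\to\mathcal G\cap e_0^\perp$ that annihilates constants and is isometric on centered variables. It will replace $\xi$. The vectors $e_k=V^ke_0$ are orthonormal.

On a second probability space, let $(W(f))_{f\in L^2}$ be the centered Gaussian process with $\E W(f)W(\tilde f)=\operatorname{Cov}(f,\tilde f)$. It will replace $\m^t$. We build $\varphi_0$ and $v_0$ from $g_k=W(e_k)$, so that
\[
\varphi_0(s)=W(U_0(s)),\qquad U_0(s)=\eps e^{s(V-1)}e_0=\eps\sum_k\pi_k(s)e_k .
\]

As in~\cite{hf}, we begin by prescribing the path of the mean. Let $\mathcal K_L$ be the compact set of $L$-Lipschitz paths $z$ on $[0,3T]$ with $z(0)=0$. For such a path, let $Y^z$ solve the following Lipschitz equation in $\mathcal G$, and define its output $\eta^z$:
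\[
\dot Y=-Y+\sigma VS(z+Y),\qquad Y(0)=\eps e_0,\qquad \eta^z(t)=W\big(S(z(t)+Y^z(t))\big).
\]
Also let $h_\infty(Z,r)=W(\psi(Z,r,\eps e_0))$. The entropy bound in the next proof gives versions of $\eta$ and $h_\infty$ that are continuous on every $\mathcal K_L\times[0,3T]$ and on $Q$. We use these versions, so $\eta$ can be evaluated at a random path.

\begin{lemma}\label{lem:limit}
For fixed $\mu$, the laws of $(\bar x,d,h)$ are tight in the uniform topology. Every limit point is the law of $(z,\|Y^z\|,h_\infty)$, where $z$ is a random Lipschitz path, defined jointly with $W$, such that $\dot z=-z+\mu\eta^z$ and $z(0)=0$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $\mu$, but not on $n$ or on $L\ge1$. We may assume $\|G\|\le3$ and $\|\gamma\|_n\le2$, since these bounds hold with probability tending to one~\cite{ybk}. For $z\in\mathcal K_L$, let $\y^z$ solve the second equation of~\eqref{eq:split}, and put $\eta_n^z=\m^tS(z+\y^z)$.

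We use the following case of the master theorem of Golikov and Yang~\cite{gy}. Build finitely many vectors from $\gamma$ by multiplications by $G$ and by coordinatewise smooth maps with polynomially bounded derivatives, which may take earlier empirical averages as arguments. Then their joint empirical law converges almost surely, with all moments. In the limit, the products $G\mathbf u$ become jointly Gaussian centered variables, independent of the variable representing $\gamma$, with covariances $\lim\frac1n\mathbf u^t\tilde{\mathbf u}$.

The substitution $(GP,\gamma)\mapsto(V,e_0)$ realizes exactly this rule. Apply it to the Euler schemes for finitely many paths. The discretization error in $\|\cdot\|_n$ is small uniformly in $n$. Hence the joint empirical law of $\gamma$ and finitely many $\y^z(t)$ converges in probability, with second moments, to the law of $e_0$ and the corresponding $Y^z(t)$.

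Now condition on $(G,\gamma)$. The values of $\eta_n$ and $h$ are sums of independent terms in $\zeta$. The function $S$ is bounded, and $\psi(Z,r,u)$ and its derivatives are $O(e^{C|u|})$. Lindeberg's theorem therefore gives finite-dimensional convergence of $(\eta_n,h)$ to $(\eta,h_\infty)$.

By Gronwall's lemma, $\y^z(t)$ and $S(z(t)+\y^z(t))$ are Lipschitz in $\|\cdot\|_n$ for the distance $C(\|z-\tilde z\|_\infty+L|t-\tilde t|)$. So $\eta_n$ has sub-Gaussian increments for this distance, and also for its minimum with a constant, because $S$ is bounded. The covering numbers at scale $\delta\le1$ are at most $e^{CL/\delta}$. Dudley's inequality~\cite{ver} gives tightness of $\eta_n$, and $\E\sup|\eta_n|\le C\sqrt L$ on $\mathcal K_L\times[0,3T]$. The same argument applies to $h$ on $Q$. Equicontinuity also shows that the mean of $\y^z$ tends to $0$ and that $\|P\y^z\|_n\to\|Y^z\|$, uniformly in $(z,t)$.

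Finally let $z_n$ be the true solution of~\eqref{eq:split}. If $2\mu\sup_{\mathcal K_L\times[0,3T]}|\eta_n|<L$, then $z_n\in\mathcal K_L$. Indeed, if $|\dot z_n|$ reached $L$, freezing the path at the first such time would give $|\dot z_n|\le2\mu\sup|\eta_n|<L$ at that time. Thus $\mathbb P(z_n\notin\mathcal K_L)\le C/\sqrt L+o(1)$. Along a subsequence, $z_n$, $h$ and the restrictions of $\eta_n$ to all $\mathcal K_L$, $L\in\mathbb N$, converge jointly in law. Uniform convergence lets us pass to the limit in $z_n(t)=\mu\int_0^te^{u-t}\eta_n^{z_n}(u)\,du$.
\end{proof}

Let $E$ be the event that $h_\infty$ has no zero. Write $h_\infty=\chi g_0+h^\perp$, where $h^\perp$ is continuous and independent of $g_0$. The coefficient $\chi(Z,r)=\langle\psi(Z,r,\eps e_0),e_0\rangle$ is positive, because $\psi(Z,r,u)$ has the sign of $u$. So $E$ occurs exactly when $g_0$ lies outside the range of $-h^\perp/\chi$, a compact interval independent of $g_0$. It follows that $\kappa(\eps)=\mathbb P(E)>0$ and that the boundary of $E$ is a null set. Hence $1_{E_n}$ converges to $1_E$, jointly with the variables in Lemma~\ref{lem:limit}. As $\eps\to0$, $h_\infty/\eps=W(\psi(Z,\eps r,e_0))\to g_0$ uniformly, so $\kappa(\eps)\to1$. Note also that $h_\infty$ is independent of $(g_k)_{k\ge1}$.

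\subsection{The nonlinear terms}

In the rest of this section $\mu$ is large and constants depend only on $\sigma$ and $\eps$. For any Lipschitz path $z$, define $\tau,r,Z,p$ as before, and set $U=Y^z/r$ and $\varphi=\eta^z/(rS'(z))$. Then~\eqref{eq:U} holds with $V$ in place of $\xi$. For a deterministic path, $\varphi=W(\psi(Z,r,U))$. For the random path of Lemma~\ref{lem:limit}, equations~\eqref{eq:v} and~\eqref{eq:p} hold as well.

Introduce the deterministic envelope
\[
\bar r(s)=\min\Big\{2,\ \frac{T^{3/2}+s^{-3/2}\log\mu}{\mu}\Big\},\qquad R(s)=\int_0^s\bar r .
\]
Since $\mu=T^6$, we have $R(2T)\le2T^{5/2}/\mu+C(\mu^{-1}\log\mu)^{2/3}=O(T^{-7/2})$. A path is \emph{admissible up to $s$} if its clock reaches $s$ by time $3T$ and $r\le\bar r$ on $[0,s]$.

\begin{lemma}\label{lem:width}
Let $s\le2T$, and let the suprema run over all Lipschitz paths admissible up to $s$. Then
\begin{align}
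\sup\|U(s)-U_0(s)\|&\le CR(s)\le\eps,\label{eq:w1}\\
\E\sup|\varphi(s)-\varphi_0(s)|&\le C\big(R(s)+\bar r(s)\big),\label{eq:w2}\\
\E\sup|\varphi(s)-h_\infty(Z(s),r(s))|&\le Cs\qquad\text{if }s\le1.\label{eq:w3}
\end{align}
\end{lemma}

\begin{proof}
Write $\psi(Z,r,u)=u+rq(Z,r,u)$. With $F(Z,y)=\sinh y/(\cosh y+Z\sinh y)$, Taylor's formula gives
\[
q(Z,r,u)=u^2\int_0^1(1-\theta)\,\partial_y^2F(Z,\theta ru)\,d\theta .
\]
The denominator of $F$ is at least $e^{-|y|}$. So $\psi$, $q$ and their derivatives up to order two are bounded by $Ce^{C|u|}$ on $Q\times\R$. Elements of $\mathcal G$ are Gaussian, so their $L^4$ and $L^2$ norms are proportional. The mean value theorem and H\"older's inequality now show that $q$ and $\psi$ are bounded Lipschitz maps from $Q\times\{U\in\mathcal G:\|U\|\le2\eps\}$ to $L^2$.

Duhamel's formula for~\eqref{eq:U} is
\begin{equation}\label{eq:duh}
U(s)-U_0(s)=\int_0^sr(u)\,e^{(s-u)(V-1)}V\,q(Z(u),r(u),U(u))\,du .
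\end{equation}
The operator under the integral is a contraction, and $\|U_0\|\le\eps$. This proves~\eqref{eq:w1} as long as $\|U\|\le2\eps$, and hence throughout, since $R(2T)\to0$.

Fix a finite set $\mathcal F$ of deterministic paths admissible up to $s$. For a family $f=(f_z)_{z\in\mathcal F}$ in $L^2$, define the Gaussian width $\omega(f)=\E\max_z|W(f_z)|$. This is a continuous seminorm. The Sudakov--Fernique inequality~\cite{ver} states that a centered Gaussian process with smaller increment variances has a smaller expected maximum. We use it twice. Applied to $\{\pm f_z\}$, it shows that the operator in~\eqref{eq:duh} does not increase $\omega$. Next, suppose that $u_z\in\mathcal G$, $(Z_z,r_z)\in Q$, $\|f_z\|\le B$ and
\[
\|f_z-f_{\tilde z}\|\le A\|u_z-u_{\tilde z}\|+B\big(|Z_z-Z_{\tilde z}|+|r_z-r_{\tilde z}|\big).
\]
Compare $W(f_z)$ with $\sqrt3\,(AW(u_z)+BZ_z\mathcal N_1+Br_z\mathcal N_2)$, where $\mathcal N_1,\mathcal N_2$ are new independent standard normals. This gives
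\begin{equation}\label{eq:sf}
\omega(f)\le C\big(A\,\omega(u)+B\big).
\end{equation}

Let $\Omega(u)=\omega(U(u)-U_0(u))$. By~\eqref{eq:sf}, the family $q(Z(u),r(u),U(u))$ has width at most $C(1+\Omega(u))$. Then~\eqref{eq:duh} yields $\Omega(u)\le C\int_0^u\bar r\,(1+\Omega)$ for $u\le s$. Gronwall's lemma gives $\Omega(s)\le CR(s)$. Since $\varphi-\varphi_0=W(U-U_0)+rW(q)$, we obtain~\eqref{eq:w2} for $\mathcal F$.

For $s\le1$ we have $R(s)\le2s$, so both the norm and the width of $U(s)-\eps e_0$ are at most $Cs$. Apply~\eqref{eq:sf} to $f=\psi(Z,r,U)-\psi(Z,r,\eps e_0)$ and $u=U-\eps e_0$. The bound on the mixed second derivatives of $\psi$ allows $A=C$ and $B=Cs$. This gives~\eqref{eq:w3} for $\mathcal F$.

None of the constants depends on $\mathcal F$. Continuity, separability of each $\mathcal K_L$, and monotone convergence extend the bounds to all admissible paths.
\end{proof}

\subsection{Closing the feedback loop}

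\begin{proof}[Proof of Theorem~\ref{th:main}]
Take any limit point from Lemma~\ref{lem:limit}. All estimates below are uniform in this choice. Let $\tau_e$ be the largest $s\le2T$ up to which the random path $z$ is admissible, and put $s_*=1/\log\mu$. On $E$, except for an event of probability $o(1)$, we have
\begin{gather}
\int_0^{\tau_e}|\varphi-\varphi_0|\le T^{-2},\qquad
\int_0^{\tau_e\wedge s_*}|\varphi-h_\infty(Z,r)|\,\frac{ds}s\le s_*^{1/2},\qquad
\min_Q|h_\infty|\ge s_*^{1/4},\label{eq:good1}\\
\int_0^{2T}|v_0|^{-9/10}\le T^{5/4},\qquad\int_0^{2T}|\varphi_0|\le T^2.\label{eq:good2}
\end{gather}
The bound on $h_\infty$ holds because its law does not depend on $\mu$. The other four follow from Markov's inequality. By Lemma~\ref{lem:width}, the integrals in~\eqref{eq:good1} have means $O(T^{-5/2})$ and $O(s_*)$. Those in~\eqref{eq:good2} have means $O(T^{49/40})$ and $O(T)$, by Lemma~\ref{lem:gauss}(a) and the fact that $\nu(s)\sim\eps s$ at $0$. We work on this event. In particular $|v-v_0|\le T^{-2}$ and $|v|\le\mu$ on $[0,\tau_e]$.

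\emph{The path remains admissible.} Let $0<s\le\tau_e$. If $s\le s_*$, then~\eqref{eq:good1} shows that $v(s)$ has the sign of $h_\infty$ and that $|v(s)|\ge s\,s_*^{1/4}/2$. Lemma~\ref{lem:p}(a) gives $p(s)\le Cs^{-3/2}\log^{1/4}\mu$, and also $r(s)\le e^s<2$. If $s_*\le s\le1$, the inequality $p'\le p$ gives $p(s)\le C\log^{7/4}\mu$. If $s\ge1$, Jensen's inequality and~\eqref{eq:good2} give
\[
\|v\|_{L^2(s-1,s)}\ge\Big(\int_{s-1}^s|v_0|^{-9/10}\Big)^{-10/9}-T^{-2}\ge\tfrac12T^{-25/18}.
\]
Using Lemma~\ref{lem:p}(a) again, we conclude that
\begin{equation}\label{eq:pmax}
p\le T^{7/5}\quad\text{on }[s_*,\tau_e].
\end{equation}
In all three cases $r=\sigma p/\mu$ is strictly below $\bar r$. By Lemma~\ref{lem:p}(b) and~\eqref{eq:p}, the clock reaches $\tau_e$ before time $2T+2\log\mu+C<3T$. Neither admissibility constraint is saturated at $\tau_e$, so $\tau_e=2T$. Since $r\le2$ means $\tau\le t+\log2$, our estimates cover all times $t\le2T-1$.

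\emph{Synchronization.} We have $\|Y^z\|\le2\eps r$. This is at most $2\eps e^{1-t}$ while $\tau\le1$. Afterwards it is $O(T^{7/5}/\mu)=o(\mu^{-3/4})$ by~\eqref{eq:pmax}. This proves (i) for the limit.

\emph{Criticality and aging.} Let $a\in[\log^5\mu,3T/2]$ be deterministic. Then $\log^2\mu=o(\sqrt a)$ and $T^{-2}=o(\nu(a))$. By Lemma~\ref{lem:gauss}(b), with probability tending to one we can apply Lemma~\ref{lem:p}(c) with $K=\mu$, $\bar v=v_0(a)$ and any fixed $\delta$. By~\eqref{eq:p}, the clock at time $t=a$ equals $a+O(\log\mu)$, which lies in the interval covered by that lemma. There $\|U\|\sim\nu(a)$ by~\eqref{eq:w1}. Using $z=pv$ and $\mu\|Y^z\|=\sigma p\|U\|$, we find at time $t=a$
\begin{equation}\label{eq:lock}
z=z_*\sgn v_0(a)+o(1),\qquad \mu\|Y^z\|=(1+o(1))\,\frac{\sigma z_*\,\nu(a)}{|v_0(a)|}.
\end{equation}
The errors tend to zero in probability on $E$, uniformly in $a$. The contribution of $g_0$ to $v_0(a)/\nu(a)$ tends to zero, and $E$ is independent of the other $g_k$. So Lemma~\ref{lem:gauss}(a) remains true conditionally on $E$, and (ii) follows.

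\emph{Number of switches.} Before clock $s_*$, the sign of $z$ is constant. Afterwards, $|z|\ge b$ and~\eqref{eq:pmax} force $|v|\ge bT^{-7/5}>T^{-2}$, so $z$ then has the sign of $v_0$. Hence $N_b(t_\mu)\le1+\mathcal Z(t_\mu+1)$.

For the lower bound, call a grid point $s_j\le t_\mu$ bad if $z\sgn v_0(s_j)<b$ at time $t=s_j$. Only $o(\sqrt{t_\mu})$ grid points lie below $\log^5\mu$. By~\eqref{eq:lock}, the expected number of bad points on $E$ is therefore $o(\sqrt{t_\mu})$. Deleting one term of a sequence removes at most two sign changes. Thus $N_b(t_\mu)\ge D_\delta(t_\mu)-o(\sqrt{t_\mu})$ in probability, and Lemma~\ref{lem:gauss}(c) gives (iii).

\emph{Return to finite $n$.} By tightness, we can choose $n_0(\mu)\ge\mu$ so that for $n\ge n_0(\mu)$ the law of $(\bar x,d,1_{E_n})$ is within Prokhorov distance $\mu^{-2}$ of some limit point. By Strassen's theorem the two can be coupled with uniform error $O(\mu^{-2})$, outside an event of probability $O(\mu^{-2})$. This error does not affect (i) or (ii). It does not affect (iii) either, because $N_b$ is monotone in $b$ and the limit is the same at every level.
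\end{proof}

\section{STATIONARY AND PERIODIC STATES}

We now keep $n$ fixed. The linearized signal is
\[
\varphi_n(s)=\m^te^{s(\xi-1)}\x(0),\qquad v_n(\tau)=\int_0^\tau e^{s-\tau}\varphi_n(s)\,ds .
\]

\begin{lemma}\label{lem:entry}
Let $\sigma>1$, let $\x(0)$ be untrapped, and fix $M\ge1$. As $\mu\to\infty$, $U(s)\to e^{s(\xi-1)}\x(0)$ and $v\to v_n$ uniformly on $[0,M]$. On $[1,M]$, $p$ stays in a compact subset of $(0,\infty)$ independent of $\mu$.
\end{lemma}

\begin{proof}
For each $\mu$ the function $z$ is bounded, so the clock tends to infinity. We have $r\le2$ for $s\le\log2$. By~\eqref{eq:U}, there is $s_0\in(0,\log2)$, independent of $\mu$, such that $U$ stays close to $x(0)$ on $[0,s_0]$. Since $h$ has no zero, we can arrange that $\varphi$ keeps its sign and stays away from zero there. Lemma~\ref{lem:p}(a) gives $r\le\min(2,Cs^{-3/2}/\mu)$ on $[0,s_0]$ and $r\le C/\mu$ on $[s_0,M]$. Hence $\int_0^Mr\to0$. As $\psi(Z,r,U)-U=O(r)$ for bounded $U$, Gronwall's lemma gives the convergence. Lemma~\ref{lem:p}(b) bounds $p$ from below.
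\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
Replacing $(\sigma,\xi)$ by $(\sigma\alpha,\xi/\alpha)$, we may assume $\alpha=1$ and $\sigma>1$. Put $\w=\mu\y$ and $\Xi=(z,\w)$. By~\eqref{eq:add}, the vector field of~\eqref{eq:split} in these variables depends smoothly on $1/\mu$, up to and including $0$. At $1/\mu=0$ it is
\begin{equation}\label{eq:red}
\dot\Xi=-\Xi+\sigma S'(z)\,\mathsf B\,\Xi,\qquad \mathsf B=\begin{pmatrix}0&\m^t/\sigma\\0&\xi\end{pmatrix},
\end{equation}
so that $\Xi(t)=e^{-t}e^{\tau\mathsf B}\Xi(0)$. The clock tends to infinity, since otherwise $\Xi\to0$ and $\dot\tau\to\sigma$.

Normalize $\ev$ by $\m^t\ev=\sigma\lambda$. Then $(1,\ev)$ is an eigenvector of $\mathsf B$. Decompose $\Xi=\Re[c\,(1,\ev)]+\Xi^\perp$, where $\Xi^\perp$ belongs to the spectral subspace of the remaining eigenvalues $\tilde\lambda$, and $c$ is real if $\beta=0$. All the $\tilde\lambda$ have real part less than $1$. We have $c=c(0)e^{\lambda\tau-t}$, so $|c|$ solves the differential equation in~\eqref{eq:p} with $v=z/|c|$. We first study the invariant subspace $\Xi^\perp=0$, on which $z=\Re c$.

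If $\beta=0$, then $\dot z=z(\sigma S'(z)-1)$. The equilibria $\pm z_*$ are hyperbolic and attract every $z\ne0$. Their transverse eigenvalues $\tilde\lambda-1$ have negative real part.

If $\beta>0$, then $v=\cos(\arg c(0)+\beta\tau)$. Consider the return map for $\ell=\log|c|$ over a clock interval $2\pi/\beta$. The right side of~\eqref{eq:p} has negative derivative in $\ell$ except where $v=0$, so the derivative of the return map lies in $(0,1)$. The map increases $\ell$ when $\ell$ is very negative, and it is bounded above by Lemma~\ref{lem:p}(a). It therefore has a unique fixed point, which is hyperbolic and globally attracting. Along the corresponding cycle $|c|=|c(0)|e^{\tau-t}$ returns to its initial value, so the period in $t$ is also $2\pi/\beta$. The transverse multipliers $e^{2\pi(\tilde\lambda-1)/\beta}$ have modulus less than $1$.

In both cases the attractors are hyperbolic in the full space. Now take any solution of~\eqref{eq:red} with $c(0)\ne0$. Then $|\Xi^\perp|/|c|\to0$, and $v=\cos(\arg c(0)+\beta\tau)+o(1)$. By Lemma~\ref{lem:p}(a) and (b), $|c|$ is bounded above and away from zero. The solution thus accumulates at a nonzero point of the invariant subspace. That point lies in the open basin of one of the attractors, so the solution converges to it. The union of the basins is $\{c\ne0\}$.

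A hyperbolic attracting equilibrium or cycle persists under a small smooth perturbation, with continuously varying position and period. It also continues to attract any given compact subset of its basin. This yields the attractors for large $\mu$, and they project to attractors of~\eqref{eq:net} under $\x=z\one+\w/\mu$. The projection preserves the period, because a periodic $\x$ determines the periodic $z$ through~\eqref{eq:split}. Since $\w$ is bounded, $d=O(1/\mu)$.

Finally, $c\ne0$ holds exactly when $\w$ has nonzero spectral projection on $\ev$. For an initial state as in the theorem, Lemma~\ref{lem:entry} shows that $\Xi=p\,(v,\sigma U)$ at clock $1$ lies in a fixed compact subset of $\{c\ne0\}$ for all large $\mu$. The trajectory is therefore attracted.
\end{proof}

\section{FROM AGING TO OSCILLATIONS}

To prove Theorem~\ref{th:gauss} we must compare $v_n$ with $v_0$ up to clock values close to $\sqrt n$. Related estimates on growing time intervals are obtained in~\cite{feng} by counting Wick pairings. We use an exact identity instead.

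\begin{lemma}\label{lem:moment}
Let $A_0$ be an $N\times N$ matrix with independent centered normal entries of variance $1/N$, and let $\mathbf f$ be a unit vector. Then
\[
\sum_{k+l=2j}\E\langle A_0^k\mathbf f,A_0^l\mathbf f\rangle=\Pi_j,\qquad\text{where}\quad\Pi_j=\prod_{i=1}^j\Big(1+\frac{2i}N\Big).
\]
\end{lemma}

\begin{proof}
Let $\mathbf g$ be a centered Gaussian vector with covariance $I/N$. For small $\theta>0$, compare the equations
\[
\mathbf u-\theta A_0\mathbf u=\mathbf f\qquad\text{and}\qquad \mathbf u-\theta|\mathbf u|\,\mathbf g=\mathbf f
\]
in the ball $|\mathbf u-\mathbf f|<1/2$. At each fixed $\mathbf u$, the two left sides have the same nondegenerate Gaussian law. Given that $\mathbf u$ is a solution, the expected Jacobian determinant is $\langle\mathbf f,\mathbf u\rangle/|\mathbf u|^2$ in both cases. For the second equation this is a direct computation. For the first, use an orthonormal basis starting with $\mathbf u/|\mathbf u|$. The first column of $I-\theta A_0$ is then $\mathbf f/|\mathbf u|$, and the other columns are independent, with the columns of $I$ as their means.

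By the weighted Kac--Rice formula~\cite{aw}, the sum over solutions of $|\mathbf u|^2$ times the sign of the Jacobian has the same expectation for both equations. Each equation has at most two solutions almost surely. If $\theta\|A_0\|\le1/4$ and $\theta|\mathbf g|\le1/4$, each has exactly one, which lies in the ball and has positive Jacobian. These bounds fail with probability $O(e^{-c/\theta^2})$. On the event where they hold, the Taylor remainders of $|\mathbf u|^2$ in $\theta$ are bounded by constants times powers of $\theta\|A_0\|$ or $\theta|\mathbf g|$. So the Taylor coefficients of $|\mathbf u|^2$ have the same expectations.

For the first equation, the expected coefficient of $\theta^{2j}$ is the sum in the statement. For the second, $\rho=|\mathbf u|$ solves $D\rho^2-2\theta\langle\mathbf g,\mathbf f\rangle\rho-1=0$, where $D=1-\theta^2|\mathbf g|^2$. The part of $\rho^2$ that is even in $\theta$ equals $D^{-1}+2\theta^2\langle\mathbf g,\mathbf f\rangle^2D^{-2}$. Its coefficient of $\theta^{2j}$ has mean $(1+2j/N)\,\E|\mathbf g|^{2j}=\Pi_j$.
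\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
Put $N=n-1$, and let $A$ be the restriction of $PGP$ to $\one^\perp$. It is an $N\times N$ Gaussian matrix with entries of variance $1/n$, and $\varphi_n(s)=\eps\langle e^{s(A^t-1)}\m,\gamma\rangle$. Since $|\m|\to1$ in probability, we may assume $\m\ne0$.

(i) Orthonormalize $\m,A^t\m,(A^t)^2\m,\dots$ to obtain a basis $\mathbf f_0,\dots,\mathbf f_{N-1}$ of $\one^\perp$. Reveal the vectors $A^t\mathbf f_k$ one at a time. Each is a Gaussian vector independent of the previous ones. So in this basis $A^t$ is a Hessenberg matrix $H$ with independent entries. They are centered normal on and above the diagonal, and $\sqrt n\,H_{k,k-1}$ has the chi distribution with $N-k$ degrees of freedom.

Let $u(s)=e^{s(H-1)}(1,0,\dots,0)^t$, padded with zeros, and let $\boldsymbol\pi(s)=(\pi_k(s))_{k\ge0}$. The terms in Lemma~\ref{lem:moment} are nonnegative by Wick's formula, and the analogous terms with $k+l$ odd vanish. Since $k!\,l!\ge j!^2$ for $k+l=2j$, and $1/n\le1/N$, we get
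\[
\E|u(s)|^2\le\sum_j\pi_j(s)^2\,\Pi_j .
\]
Every monomial in the entries of $H$ has nonnegative mean, and $\E H_{k,k-1}\ge\sqrt{(N-k-1)/n}\ge1-(k+2)/n$. Keeping only the products of subdiagonal entries gives
\[
\E\langle u(s),\boldsymbol\pi(s)\rangle\ge\sum_k\pi_k(s)^2\,(1-3k^2/n).
\]
We also have $\Pi_j-1\le j(j+1)\Pi_j/N$. Hence, for $s\le\sqrt n$,
\begin{equation}\label{eq:hess}
\E|u(s)-\boldsymbol\pi(s)|^2\le\frac Cn\sum_jj^2\pi_j(s)^2\,\Pi_j\le\frac{C(1+s)^{3/2}}n .
\end{equation}
For the last inequality, note that $\Pi_j\le C$ for $j\le\lceil10(1+s)\rceil$, and that beyond this index each term is at most half the previous one. Then use $\sum_j\pi_j(s)^2\le C(1+s)^{-1/2}$.

The variables $g_k=\langle\mathbf f_k,\gamma\rangle$ are independent standard normals, independent of $H$. Complete them to an infinite sequence and build $\varphi_0$ and $v_0$ from it. By~\eqref{eq:hess},
\[
\E\Big|\frac{\varphi_n(s)}{|\m|}-\varphi_0(s)\Big|\le\frac{C(1+s)^{3/4}}{\sqrt n}.
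\]
Let $\Lambda=\log^2n$ and $\log^5n\le a\le2\sqrt n/\log^3n$. Integrating against the kernel in~\eqref{eq:v} gives
\[
\E\sup_{|s-a|\le\Lambda}\Big|\frac{v_n(s)}{|\m|}-v_0(s)\Big|\le\frac{C\Lambda a^{3/4}}{\sqrt n}=o(\nu(a)).
\]
Markov's inequality also gives $|v_n|\le n/2$ on $[0,a+\Lambda]$ with probability tending to one.

By Lemma~\ref{lem:entry}, we can choose $\mu_0(n)\ge\sigma$ so that, for $\mu\ge\mu_0(n)$, we have $|v-v_n|\le1/n$ on the clock interval $[0,n]$ and $|\bar x-z|\le1/n$ on $[1,n]$. These bounds hold on $E_n$ outside an event of probability $1/n$. Apply Lemmas~\ref{lem:gauss}(b) and~\ref{lem:p}(c) with $K=n$ and $\bar v=v_0(a)$. By~\eqref{eq:p}, the time $\log\mu+a$ corresponds to the clock $a+O(\log n)$. Therefore $\bar x(\log\mu+a)=z_*\sgn v_0(a)+o(1)$ in probability on $E_n$.

It remains to check that the conditioning does not change the limit in Lemma~\ref{lem:gauss}(a). The event $E_n$ depends only on $(\m,\gamma)$. Given these, orthogonal invariance makes $(g_k)_{1\le k<N}$ uniform on a sphere, whose radius is $(1+o(1))\sqrt n$ in probability. This vector is thus $1+o(1)$ times a standard Gaussian vector independent of $(\m,\gamma)$. The terms $k=0$ and $k\ge N$ contribute $o(\nu(a))$ to $v_0(a)$. This proves (i).

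(ii) The eigenvalues of $\xi$ are $0$ and those of $A$, and they are almost surely simple. We use the extremal statistics of the real Ginibre matrix $\sqrt{n/N}\,A$, due to Akemann and Phillips~\cite{ap}, in the form of~\cite[Theorems 1 and 2]{cesx}. There is a sequence $\Gamma_N\sim\frac12\log N$ with the following property. Write the eigenvalues as
\[
1+\sqrt{\frac{\Gamma_N}{4N}}+\frac{x}{\sqrt{4\Gamma_NN}}+\frac{iy}{(\Gamma_NN)^{1/4}} .
\]
Then on each set $\{x\ge x_0,\ y\ge0\}$ the points $(x,y)$ converge to a Poisson process with intensity $\pi^{-1/2}e^{-x-y^2}$.

With probability tending to one, the rightmost eigenvalues of $\xi$ thus form a single nonreal pair $\alpha\pm i\beta$. Moreover $\alpha\to1$ and $(2n\log n)^{1/4}\beta\Rightarrow|\mathcal N|$. The vector $P\ev$ is an eigenvector of $A$, so orthogonal invariance gives $\m^t\ev\ne0$ almost surely. The spectral projection of the Gaussian vector $\x(0)$ is almost surely nonzero. Hence Theorem~\ref{th:finite} applies on $E_n$. Enlarge $\mu_0(n)$ so that, outside an event of probability $o(1)$, the trajectory is attracted and the period is within $1$ of $2\pi\alpha/\beta$. Since $E_n$ is independent of $G$, the result follows.
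\end{proof}

\section{DISCUSSION}

Equations~\eqref{eq:v} and~\eqref{eq:p} separate the roles of disorder and structure. Disorder produces the signal $v$, whose zeros decide when the population switches. Structure supplies the amplitude $p$, which holds the activity at $\pm z_*$ whenever $v$ varies slowly. The fluctuations then evolve as in a critical linear network, and the band of frequencies that survive narrows like $t^{-1/2}$. This narrowing is the aging of Theorem~\ref{th:main}.

A finite network has finitely many frequencies, so the narrowing must stop. In Theorem~\ref{th:gauss}, aging lasts at least until a time close to $\sqrt n$. The interval between switches is then close to $n^{1/4}$, which agrees up to logarithms with the period of the final cycle. The oscillations of~\cite{gptw} can thus be read as the last stage of aging. For Gaussian weights they occur with probability tending to one, and their period diverges with the size.

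Several questions remain open. We have not estimated $n_0(\mu)$ or $\mu_0(n)$, and we do not expect the exponent $1/6$ to be optimal. Our proofs say nothing about the infinite network at fixed $\mu$ as $t\to\infty$. There the nonlinear terms should eventually interrupt aging and produce the coherent chaos seen in~\cite{ls,hf}. Trapped initial states are not covered either: for them the mean may be held near a zero of the structured input, and we do not know that it always escapes.

\begin{thebibliography}{99}
\bibitem{scs} H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Chaos in random neural networks, Phys. Rev. Lett. \textbf{61}, 259 (1988).
\bibitem{ra} K. Rajan and L. F. Abbott, Eigenvalue spectra of random matrices for neural networks, Phys. Rev. Lett. \textbf{97}, 188104 (2006).
\bibitem{tao} T. Tao, Outliers in the spectrum of iid matrices with bounded rank perturbations, Probab. Theory Relat. Fields \textbf{155}, 231 (2013).
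\bibitem{gptw} L. C. Garc\'ia del Molino, K. Pakdaman, J. Touboul, and G. Wainrib, Synchronization in random balanced networks, Phys. Rev. E \textbf{88}, 042824 (2013), arXiv:1306.2576.
\bibitem{ls} I. D. Landau and H. Sompolinsky, Coherent chaos in a recurrent neural network with structured connectivity, PLoS Comput. Biol. \textbf{14}, e1006309 (2018).
\bibitem{hf} T. Hayakawa and T. Fukai, Spontaneous and stimulus-induced coherent states of critically balanced neuronal networks, Phys. Rev. Research \textbf{2}, 013253 (2020).
\bibitem{bag} G. Ben Arous and A. Guionnet, Large deviations for Langevin spin glass dynamics, Probab. Theory Relat. Fields \textbf{102}, 455 (1995).
\bibitem{touboul} J. Touboul, Universality in randomly connected neural networks: old and new on a conjecture of Geman and Hwang, arXiv:2610.38893.
\bibitem{cm} J. T. Chalker and B. Mehlig, Eigenvector statistics in non-Hermitian random matrix ensembles, Phys. Rev. Lett. \textbf{81}, 3367 (1998).
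\bibitem{sm} D. A. Stariolo and F. L. Metz, Zero-temperature dynamics of the spherical model with non-reciprocal interactions, arXiv:2511.16836.
\bibitem{aw} J.-M. Aza\"is and M. Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields} (Wiley, 2009).
\bibitem{ybk} Y. Q. Yin, Z. D. Bai, and P. R. Krishnaiah, On the limit of the largest eigenvalue of the large dimensional sample covariance matrix, Probab. Theory Relat. Fields \textbf{78}, 509 (1988).
\bibitem{gy} E. Golikov and G. Yang, Non-Gaussian tensor programs, Advances in Neural Information Processing Systems \textbf{35} (2022).
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability} (Cambridge University Press, 2018), Chapters 7 and 8.
\bibitem{feng} P. Feng, Covariance spectra of random linear systems near instability, arXiv:2610.34920.
\bibitem{ap} G. Akemann and M. J. Phillips, The interpolating Airy kernels for the $\beta=1$ and $\beta=4$ elliptic Ginibre ensembles, J. Stat. Phys. \textbf{155}, 421 (2014).
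\bibitem{cesx} G. Cipolloni, L. Erd\H{o}s, D. Schr\"oder, and Y. Xu, Directional extremal statistics for Ginibre eigenvalues, J. Math. Phys. \textbf{63}, 103303 (2022), arXiv:2206.04443.
\end{thebibliography}

\end{document}
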